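# How Many Inbound Vessels Must a Liner Watch? Pricing and Empty Container Repositioning with Long Transit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the container pipeline must be monitored in the two-depot pricing and repositioning model of Lu, Lee and Lee (2020). With transit time $L$, the exact dynamic program (DP) has $2L+1$ state variables. We study the long-run average cost under time-invariant data and bounded i.i.d. demand noise. We assume that the number of containers per vessel stays in a fixed compact range above the lowest expected demands that pricing can induce. We construct policies in which each port looks ahead only to its next $\ell$ inbound vessels, and which are computed from DPs with at most $\ell$ state variables. Their optimality gap per period is $O((\log \ell/\ell)^{2/5})$, uniformly in $L\ge\ell$. We also prove that the optimal cost converges as $L\to\infty$, with error $O((\log L/L)^{2/5})$. By contrast, under the standing assumptions of Lu et al. and with noise independent across ports, their three-state approximation loses at least order $\sqrt L$ per period. An example shows that policies which ignore the other port's demand need not be asymptotically optimal.

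**Key words:** Empty container repositioning; dynamic pricing; long lead times; asymptotic optimality; entropy coupling.

## 1 Introduction

On a long shipping route, most of a liner's containers are at sea. The load of each vessel affects a future inventory level, so it becomes a state variable. Lu et al. (2020) model a two-port service with joint pricing and empty repositioning. They remove these variables by replacing every in-transit load with a constant. They report small optimality gaps for $L=2$ and $L=3$, and leave $L\ge4$ open because their bound on the optimal profit can no longer be computed.

The exact model thus watches every vessel, and the approximate model watches none individually. We ask how many vessels have to be watched, and whether this number grows with the length of the route.

It does not grow. We divide the vessels into short *convoys* and let each convoy solve its own DP against a fixed schedule. The difficulty is that an optimal policy may keep to no schedule at all. It can move arbitrarily many containers between convoys in response to demand. We show that this freedom is worth little.

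Our results concern the long-run average cost, with time-invariant data and bounded i.i.d. noise. The first two also need the fleet condition in Assumption 2.

1. Convoys of at most $\ell\le L$ vessels lose $O((\log\ell/\ell)^{2/5})$ per period, with a constant independent of $L$ (Theorem 1). Hence $O(\eta^{-5/2}\log(1/\eta))$ vessels suffice for a gap of $\eta$ on every longer route.
2. The optimal cost has a finite limit as $L\to\infty$, and approaches it at a polynomial rate (Theorem 2).
3. Under the standing assumptions of Lu et al. and independent noise at the two ports, their policy has holding and leasing costs of at least order $\sqrt L$ for every fleet size (Theorem 3). In one instance, ignoring the other port loses a fixed amount for every $L$ (Proposition 3).
4. For nondegenerate noise and large $L$, an optimally sized fleet satisfies the fleet condition (Proposition 4).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 develops the convoy model and the main results. Section 5 examines simpler policies, Section 6 treats the choice of fleet size, and Section 7 concludes. Proofs are in the appendices.

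## 2 Literature Review

Song (2007) and Ng et al. (2012) characterize optimal repositioning between two depots when demand is exogenous and transit is shorter than a period. Lu et al. (2020) add pricing and multi-period transit. Their structural results concern the approximate model, and their evidence on its performance is numerical. We know of no earlier policy for their exact model whose gap can be made arbitrarily small, uniformly in $L$, with a bounded number of state variables.

The closest results concern inventory systems with long lead times. Goldberg et al. (2016) show that constant-order policies are asymptotically optimal under lost sales, and Xin and Goldberg (2016) prove exponential convergence. Related results cover dual sourcing (Xin and Goldberg, 2018) and joint pricing and replenishment (Chen et al., 2024). Bai et al. (2023) treat general Markov decision processes with one immediate and one delayed control. In these papers the delayed control can be made open-loop in the limit. In our system a single decision empties one port now and supplies the other $L$ periods later. Proposition 3 shows that such decoupling fails, so a different limit is needed.

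Static pricing in vehicle-sharing networks with travel times has guarantees that improve with the fleet size (Banerjee et al., 2022; Elmachtoub and Shi, 2026). Those models have lost demand and no holding or leasing costs. The costs caused by demand fluctuations, which our bounds control, are not covered by them.

Our proof borrows several ideas. Applying Jensen's inequality to a stationary optimal solution follows Xin and Goldberg (2016, 2018). The sequential coupling controlled by entropy is due to Marton (1986). The second-moment bound for a reflected walk is due to Kingman (1962). Comparing free and prescribed boundary values on a large box is standard in stochastic homogenization (Dal Maso and Modica, 1986; Armstrong and Smart, 2016). Here the comparison must respect nonanticipativity and hard demand constraints, and the costs are not uniformly convex.

## 3 The Model

We use the exact model of Lu et al. (2020), without discounting. Let $i,j$ denote the two different ports. There are $2L$ vessels, and one leaves each port in every period.

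In period $t$, the liner first sets prices, which amounts to choosing expected demands $\lambda^i_t\in[\underline\lambda_i,\bar\lambda_i]$. It then observes the demands $d^i_t=\lambda^i_t+\epsilon^i_t$. Finally it adds $u^i_t\ge0$ empty containers, so the departing load is $z^i_t=d^i_t+u^i_t$. The inventory levels, which are negative when containers are leased, satisfy

$$I^i_t=I^i_{t-1}+z^j_{t-L}-z^i_t,\qquad N=I^1_t+I^2_t+\sum_{s=t-L+1}^{t}(z^1_s+z^2_s). \tag{1}$$

Here $N$ is the number of containers owned. Let $r_i$ be the expected revenue function, and let $c^f$ and $c$ be the handling costs of a laden and an empty container. Define $f_i(\lambda)=(c^f-c)\lambda-r_i(\lambda)$ and $G_i(I)=h_iI^++b_iI^-$. The negative of the expected profit in period $t$ is the expectation of the cost

$$\sum_{i=1}^2\big[f_i(\lambda^i_t)+cz^i_t+G_i(I^i_t)\big].$$

**Assumption 1.** *The functions $f_i$ are convex and Lipschitz, and $c,h_i,b_i>0$. The vectors $(\epsilon^1_t,\epsilon^2_t)$ are i.i.d. over $t$ with mean zero. Moreover, $|\epsilon^i_t|\le\sigma$ for some $\sigma>0$, and $\underline\lambda_i+\epsilon^i_t\ge0$.*

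The two noises of one period may be dependent. Let $\rho=N/(2L)$ be the number of containers per vessel, and let $\rho_0=\max_i\underline\lambda_i$.

**Assumption 2.** *For fixed $\gamma>0$ and $\bar\rho$, we have $\rho_0+5\gamma\le\rho\le\bar\rho$.*

Thus pricing can bring expected demand strictly below what the fleet can carry. Let $V_L(\rho)$ be the infimum of the lower long-run average expected cost, over all initial states and all nonanticipative policies.

Throughout, $C$ denotes a positive constant that may change between occurrences. It depends only on $\gamma$, $\bar\rho$ and the data in Assumption 1, and never on $L$ or $\ell$. We write

$$\delta_\ell=\big(\log(2\ell)/\ell\big)^{2/5}<1 .$$

A policy has *look-ahead $\ell$* if its decisions at port $i$ in period $t$ use only the initial state, the time, the noise observed at port $i$, and the noises $\epsilon^j_s$ with $s\le t-L+\ell-1$. These last noises belong to vessels that reach port $i$ by period $t+\ell-1$. A policy is *blind* if port $i$ does not use $\epsilon^j$ at all.

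## 4 The Convoy Model

### 4.1 State Dimension Reduction

A *schedule* is a load $q$ and a pair of inventory levels $m=(m_1,m_2)$ with $m_1+m_2+2Lq=N$. Given a schedule, (1) allows us to define cumulative deviations $X^i_t$ by

$$X^i_t-X^i_{t-1}=z^i_t-q,\qquad I^i_t=m_i+X^j_{t-L}-X^i_t. \tag{2}$$

They are determined up to one common additive constant. So the load links a vessel to the preceding vessel at the same port, and the inventory level links it to its own previous port call. This suggests indexing decisions by vessel and call.

Fix $\ell$, put $K=2\ell^2$, and consider the *sites* $(x,y)$ with $1\le x\le\ell$ and $1\le y\le K$. Site $(x,y)$ represents call $y$ of vessel $x$. It is at port 1 if $y$ is odd and at port 2 if $y$ is even, and a subscript $y$ on a parameter refers to that port. Sites are ordered first by $y$ and then by $x$. They carry independent noises $\epsilon(x,y)$ with the law of their port. We write $\operatorname{avg}$ for the average over all sites.

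A *plan* consists of variables $\lambda(x,y)\in[\underline\lambda_y,\bar\lambda_y]$ and $X(x,y)$, together with boundary values $X(x,0)=0$ and $X(0,y)$, such that

$$q+X(x,y)-X(x-1,y)\ \ge\ \lambda(x,y)+\epsilon(x,y). \tag{3}$$

It must be nonanticipative: $\lambda(x,y)$ depends only on earlier noises, $X(x,y)$ may also depend on $\epsilon(x,y)$, and $X(0,y)$ depends only on rows before $y$. Its cost is

$$\Gamma=2cq+2\operatorname{avg}\mathbb E\big[f_y(\lambda(x,y))+G_y\big(m_y+X(x,y-1)-X(x,y)\big)\big].$$

Let $A=\bar\rho+3\sigma+4\gamma$. A *convoy plan* is a plan with $X(0,y)=0$ and $|X(x,y)|\le A\ell$. We penalize it for finishing a call above schedule:

$$P=\frac{\ell^2}{K}\sum_{y=1}^K\mathbb E\,(X(\ell,y)+1)^+ .$$

For $q\in[\rho_0+3\gamma,\bar\rho+2\gamma]$ and any $m$, the *convoy model* is

$$v_\ell(q,m)=\min\{\Gamma+P:\ \text{convoy plans}\}. \tag{4}$$

This is a finite-horizon DP. When a price is set, its state is the latest value of $X$ for each of the $\ell$ vessels. The transit time does not appear in it.

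**Lemma 1.** *Under Assumption 1, the minimum in (4) is attained, $v_\ell$ is jointly convex in $(q,m)$, and $-C\le v_\ell(q,m)\le C(1+|m_1|+|m_2|)$.*

### 4.2 The Convoy Policy

Fix $\ell\le L$ and a schedule with $q$ in the range above. Number the vessels so that vessel $n\in\{1,\dots,2L\}$ makes call $y\ge1$ in period $n+(y-1)L$. Split them into $\lceil2L/\ell\rceil$ convoys of consecutive vessels, with sizes as equal as possible. Every size lies in $[\ell/3,\ell]$, and at most two sizes occur.

A convoy of size $k$ divides its calls into consecutive blocks of $2k^2$. In each block it evaluates an optimal plan for $v_k(q,m)$ on its own noises, obtaining values $(\lambda^\circ,X^\circ)$. A call of the convoy occupies $k$ consecutive periods at one port $i$. What happens depends on the port's deviation $X^i$ just before the call.

- **Regular call ($X^i\le0$).** The port uses $\lambda^\circ$ and loads each vessel so that $X^i=X^\circ$. This is feasible by (3), because $X^\circ(0,y)=0$.
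- **Recovery call ($X^i>0$).** The port uses $\underline\lambda_i$ and loads no empties. The convoy still updates its plan from the observed noise.

In periods $1,\dots,L$, port 2 uses $\underline\lambda_2$ and loads no empties. The constant in (2) is chosen so that $X^1_0\le0$ and $X^2_L\le0$ surely.

When a vessel is priced in period $t$, its convoy finished the previous call by period $t-L+\ell-1$. Hence the policy has look-ahead $\ell$.

**Proposition 1.** *Let Assumption 1 hold, and put $\bar v=\sum\frac{k}{2L}v_k(q,m)$, summed over the convoys. From any initial state, the upper long-run average cost of the convoy policy is at most $\bar v+C(1+|\bar v|)/\ell$.*

Under Assumption 2, the schedule $q=\rho$, $m=0$ therefore gives $|V_L(\rho)|\le C$.

### 4.3 Analysis of the Convoy Model

To compare (4) with the exact model, we start from a stationary solution of the latter.

**Lemma 2.** *Let Assumption 1 hold and $V_L(\rho)<\infty$. There is a stationary feasible process $(\epsilon_t,\lambda_t,z_t,I_t)_{t\in\mathbb Z}$ whose expected cost per period is at most $V_L(\rho)$. In it, $(\epsilon_s)_{s\ge t}$ has the given law and is independent of $\lambda_t$ and all variables of earlier periods. The means $q=\mathbb Ez^1_t=\mathbb Ez^2_t$ and $m_i=\mathbb EI^i_t$ form a schedule.*

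Under Assumption 2, the bound $V_L(\rho)\le C$ yields a constant $C_0$ such that $\mathbb E|I^i_t|\le C_0$. Hence $|q-\rho|\le C_0/L$. Put $L_0=C_0/\gamma$. The following proposition is the main step.

**Proposition 2.** *Under Assumptions 1 and 2, if $L\ge L_0$, the schedule of Lemma 2 satisfies*

$$v_\ell(q,m)\le V_L(\rho)+C\delta_\ell\qquad\text{for all }\ell\le L .$$

The idea is as follows. A coarse record of an optimal policy's deviations at the two ends of a convoy has little entropy per site. We can therefore draw this record in advance and run the policy on a slightly altered demand history that produces it. Averaging over records brings both ends close to the schedule. Mixing in a conservative plan then creates enough slack to serve the true demand.

**Theorem 1.** *Under Assumptions 1 and 2, for all $1\le\ell\le L$ there is a schedule whose convoy policy has upper long-run average cost at most*

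$$V_L(\rho)+C\Big(\frac{\log 2\ell}{\ell}\Big)^{2/5}$$

*from every initial state. The policy has look-ahead $\ell$. Given the schedule, it is obtained from at most two DPs with at most $\ell$ state variables each.*

A suitable schedule can be found by minimizing $\bar v$, which is a convex problem in $(m_1,m_2)$.

**Theorem 2.** *Under Assumptions 1 and 2, the limit $V_\infty(\rho)=\lim_{L\to\infty}V_L(\rho)$ exists and is finite. With $v_\ell(\rho)=\min_{|m_1|,|m_2|\le C_0}v_\ell(\rho,m)$, we have, for all $L$ and $\ell$,*

$$|V_L(\rho)-V_\infty(\rho)|\le C\delta_L,\qquad |v_\ell(\rho)-V_\infty(\rho)|\le C\delta_\ell .$$

The convoy model thus also provides what was missing for long routes: upper and lower bounds on the optimal cost that come from a DP whose size does not grow with $L$.

## 5 Simpler Policies

### 5.1 The Three-State Approximation

The approximate model of Lu et al. (2020, equation (9)) has a finite horizon $T$. Its state consists of the two current demands and the inventory position of port 1. We consider its optimal policy without discounting, with ties broken toward the smallest decisions as in their analysis, and we apply it in the exact model.

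**Theorem 3.** *Suppose that Assumption 1 and the standing assumptions of Lu et al. hold; in particular, $c>\max_ih_i$ and the noises are continuous. Suppose also that $\epsilon^1_t$ and $\epsilon^2_t$ are independent. There is $\kappa>0$, independent of $L$, $N$, $T$ and the initial state, such that for $L\ge2$ the three-state policy satisfies*

$$\mathbb E\big[G_1(I^1_t)+G_2(I^2_t)\big]\ge\kappa\sqrt L\qquad(L<t\le T).$$

Under Assumption 2, its gap per period is therefore at least $\kappa\sqrt L-C$ as $T\to\infty$. The reason is that the policy never corrects the total number of containers at sea. This does not conflict with the good performance reported for $L=2$ and $L=3$.

### 5.2 Blind Policies

Blind policies include the natural analogue of a constant-order policy, in which one port dispatches constant loads and the other reacts to its own inventory.

**Proposition 3.** *Let both ports have $r_i(\lambda)=\lambda(6-\lambda)$ on $[1,3]$, $c^f=c=2$ and $h_i=b_i=1$. Let $\rho=2$, and let all noises be independent and uniform on $[-1/18,1/18]$. For every $L$, every blind policy has long-run average cost at least $V_L(2)+1/162$.*

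## 6 Extension: Choosing the Fleet Size

Assumption 2 is needed for the optimal cost to stay bounded.

**Proposition 4.** *Suppose that Assumption 1 holds and neither noise is identically zero. There are $\kappa,C'>0$, depending only on the data in Assumption 1, such that for all $L$ and $\rho\ge0$,*

$$V_L(\rho)\ge\kappa\max\Big\{\rho,\ \min\Big(\sqrt L,\ \frac1{(\rho-\rho_0)^+}\Big)\Big\}-C' .$$

By Proposition 1, $V_L(\rho_0+1)$ is bounded in $L$. Hence, for all large $L$, every $\rho$ with $V_L(\rho)\le\inf_{\rho'}V_L(\rho')+1$ satisfies Assumption 2 with the same $\gamma$ and $\bar\rho$. Theorem 1 therefore also applies when the liner chooses $N$ to minimize this cost.

## 7 Concluding Remarks

Under Assumptions 1 and 2, the number of inbound vessels that a liner must watch is bounded in terms of the desired accuracy, whatever the length of the route.

The results have limits. Cost parameters are held fixed as $L$ grows, the constants are not optimized, and we make no numerical claims. We treat neither seasonal demand nor routes with more than two ports. We also do not know whether the exponent $2/5$ is sharp, or whether some fixed finite look-ahead is always asymptotically optimal.

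## References

Armstrong, S. N., C. K. Smart. 2016. Quantitative stochastic homogenization of convex integral functionals. *Annales Scientifiques de l'École Normale Supérieure* **49**(2).

Bai, X., X. Chen, M. Li, A. Stolyar. 2023. Asymptotic optimality of semi-open-loop policies in Markov decision processes with large lead times. *Operations Research* **71**(6).

Banerjee, S., D. Freund, T. Lykouris. 2022. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research* **70**(3).

Chen, X., A. L. Stolyar, L. Xin. 2024. Asymptotic optimality of constant-order policies in joint pricing and inventory models. *Mathematics of Operations Research* **49**(1).

Dal Maso, G., L. Modica. 1986. Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik* **368**.

Elmachtoub, A. N., J. Shi. 2026. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

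Goldberg, D. A., D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, M. S. Squillante. 2016. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research* **41**(3).

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49**.

Lu, T., C.-Y. Lee, L.-H. Lee. 2020. Coordinating pricing and empty container repositioning in two-depot shipping systems. *Transportation Science* **54**(6). Numbering follows the manuscript of December 3, 2019.

Marton, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* **32**(3).

Ng, C. T., D.-P. Song, T. C. E. Cheng. 2012. Optimal policy for inventory transfer between two depots with backlogging. *IEEE Transactions on Automatic Control* **57**(12).

Song, D.-P. 2007. Characterizing optimal empty container reposition policy in periodic-review shuttle service systems. *Journal of the Operational Research Society* **58**(1).

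Xin, L., D. A. Goldberg. 2016. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research* **64**(6).

Xin, L., D. A. Goldberg. 2018. Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems. *Management Science* **64**(1).

# Appendices

## A Technical Lemma

**Lemma A.1.** *Let $S_n$ be the partial sums of independent mean-zero variables bounded in absolute value by $\sigma$. Let $\beta>0$ and $Z=\sup_{n\ge0}(S_n-\beta n)$. For all real $a$ and all $B\ge0$,*

$$\mathbb P(Z>a)\le e^{-2\beta a/\sigma^2},\qquad \mathbb E(Z-a)^+\le\frac{\sigma^2}{2\beta}e^{-2\beta a/\sigma^2},$$

$$\mathbb E\sup_{n\ge B}(S_n-\beta n)^+\le\frac{\sigma^2}{\beta}e^{-\beta^2B/(2\sigma^2)} .$$

*Proof.* By Hoeffding's lemma, $\exp(2\beta(S_n-\beta n)/\sigma^2)$ is a supermartingale. The maximal inequality gives the first bound, and integration gives the second. For the third, apply the second with $\beta/2$ in place of $\beta$ and $a=\beta B/2$. ∎

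We will use the reflected walk

$$Q(0,y)=0,\qquad Q(x,y)=(Q(x-1,y)+\epsilon(x,y)-\gamma)^+ .$$

It is the largest sum of $\epsilon-\gamma$ over a final segment of $1,\dots,x$, so Lemma A.1 applies to it with $\beta=\gamma$.

## B Proofs of Main Results

**Proof of Lemma 1.** Take $\lambda=\underline\lambda_y$ and $X=Q-\gamma x$ in rows $y\ge1$. The left side of (3) is at least $q+\epsilon-2\gamma$, so this is a convoy plan. Lemma A.1 gives $P\le C\ell^2e^{-\ell/C}\le C$. It also gives $\Gamma\le C(1+|m_1|+|m_2|)$, since the term $\gamma x$ affects the inventory only in row 1, which has weight $1/K$. The lower bound holds because the $f_i$ are bounded.

Convoy plans form a closed bounded convex subset of $L^2$, and the objective is convex and continuous. So the minimum is attained. The constraints are linear and the objective is jointly convex in $(q,m,\lambda,X)$, which gives the convexity of $v_\ell$. ∎

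**Proof of Proposition 1.** Write $v_k=\Gamma_k+P_k$ for the chosen optimal plan of size $k$. We account for three parts of the cost.

*Planned costs.* Each convoy makes one call every $L$ periods. Suppose first that all prices and deviations equal their planned values, and charge handling at the rate $2cq$. By (2), the average cost is $\sum\frac k{2L}\Gamma_k$, except that each block assumes $X(x,0)=0$. This assumption misstates the inventory by at most $A\ell$ in one call out of $2k^2$. It costs at most $C/\ell$ per period.

*Recovery.* A *spell* is a maximal sequence of recovery calls at one port. It can start only after a regular call that ends with $X^\circ(k,y)\in(0,A\ell]$. During the spell, $X^i$ is a random walk with bounded steps $\epsilon^i_t-(q-\underline\lambda_i)$, where $q-\underline\lambda_i\ge3\gamma$. Its steps are independent of the history before the spell.

Let $\tau$ be the length of the spell in periods. If $\tau>n+\ell$, the walk is positive at the end of some call, more than $n$ periods after the spell began. By Lemma A.1, this has conditional probability at most $\exp(-2\gamma(2\gamma n-A\ell)/\sigma^2)$. Hence $\mathbb E\tau^2\le C\ell^2$, conditionally on the history.

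During the spell, $|X^i-X^\circ|\le2A\ell+C\tau$. Each deviation enters two inventory levels, and prices are bounded. So a spell adds an expected cost of at most $C\,\mathbb E[\tau(\ell+\tau)]\le C\ell^2$.

Since $\mathbb P(X^\circ(k,y)>0)\le\mathbb E(X^\circ(k,y)+1)^+$, the calls of a convoy start spells with average probability at most $P_k/k^2$. Using $k\ge\ell/3$ and $P_k\le v_k+C$, spells cost at most

$$\frac CL\sum\frac{\ell^2}{k^2}P_k\le\frac C\ell\sum\frac k{2L}P_k\le\frac{C(1+|\bar v|)}\ell$$

per period.

*Handling.* For $T>L$, the deviation $X^i_T$ is at most $A\ell$ plus the largest sum of $\epsilon^i_t-3\gamma$ over a final segment of $1,\dots,T$. Thus $\mathbb EX^i_T$ is bounded above, and the upper long-run average load at each port is at most $q$.

Adding the three parts proves the claim. ∎

**Proof of Lemma 2.** Choose initial states, policies and horizons $T_n\to\infty$ whose average expected costs tend to $V_L(\rho)$. View each process from a uniformly random period in $\{1,\dots,T_n\}$, filling in undefined periods arbitrarily.

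The costs bound the means of $z^i$ and $|I^i|$ at the chosen period. Shifting by $s$ periods changes the law by at most $|s|/T_n$ in total variation. Hence the laws are tight, and any weak limit is stationary.

The constraints are closed, and independence of future noise passes to weak limits. The cost is continuous and bounded below, so its mean in the limit is at most $V_L(\rho)$. In particular, $z$ and $I$ are integrable. Taking expectations in (1) proves the last assertion. ∎

**Proof of Proposition 2.** Put

$$\theta=\delta_\ell,\qquad R=\gamma\theta\ell/4,\qquad\beta=\gamma\theta/2 .$$

Since $L\ge L_0$, we have $|q-\rho|\le\gamma$.

*Step 1: A plan with free boundary values.* In the process of Lemma 2, define the deviations by (2), normalized by $X^2_0=0$. Let $\tilde X(x,y)$ be the deviation at the port of call $y$ in period $x+yL$, for $0\le x\le\ell$ and $0\le y\le K$. Define $\tilde\lambda(x,y)$ and $\epsilon(x,y)$ in the same way at the sites. Each $\tilde X(x,y)$ is a sum of terms $z-q$ and $m-I$ from periods up to $x+yL$. It therefore has mean zero.

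Because $\ell\le L$, the periods of the sites increase strictly in the order of the sites. So the $\epsilon(x,y)$ are independent. Let $(\lambda,X)$ be the conditional expectation of $(\tilde\lambda,\tilde X)$ given all these noises. Future noise is independent of the past, so $(\lambda,X)$ is nonanticipative and $X(x,0)=0$. Constraint (3) is preserved. By Jensen's inequality, we have a plan with

$$\Gamma\le V_L(\rho),\qquad\mathbb EX(x,y)=0,\qquad\mathbb E|X(x,y)-X(x,y-1)|\le2C_0. \tag{5}$$

*Step 2: A record with small entropy.* For $\omega\in[0,R)$, let $M$ be the list of integers

$$\lfloor(X(x,y)+\omega)/R\rfloor,\qquad x\in\{0,\ell\},\quad0\le y\le K .$$

The entries with $y=0$ vanish, so $M$ is determined by its $2K$ increments in $y$. For real $a$ and $a'$, the average over $\omega$ of $|\lfloor(a+\omega)/R\rfloor-\lfloor(a'+\omega)/R\rfloor|$ equals $|a-a'|/R$. By (5), we can fix $\omega$ so that the expected absolute increments sum to at most $CK/R$.

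Gibbs' inequality, applied with weights $(2\ell)^{-|n|}$, shows that an integer variable $Z$ has entropy at most $\log(2\ell)\,\mathbb E|Z|+2/\ell$. Using $R\le\gamma\ell$ and $\theta^5=\log^2(2\ell)/\ell^2$, we obtain

$$\frac{H(M)}{\ell K}\le\frac{C\log(2\ell)}{\ell R}\le\frac{C\theta^4}{\log(2\ell)}. \tag{6}$$

*Step 3: Drawing the record in advance.* Number the sites $s=1,\dots,\ell K$, and let $\mu_s$ be the law of $\epsilon_s$. First draw $M$. Then, successively for each $s$, draw $(\epsilon_s,\epsilon'_s)$ from a maximal coupling of

$$\operatorname{Law}(\epsilon_s\mid M,\epsilon_1,\dots,\epsilon_{s-1})\quad\text{and}\quad\mu_s .$$

Let $\mathcal H_s$ be generated by $M$ and the first $s$ pairs. The construction has two properties.

- The pair $(M,\epsilon)$ has its original law, and we evaluate the plan of Step 1 on $\epsilon$.
- The sequence $(\epsilon'_s,\epsilon'_{s+1},\dots)$ has the original product law and is independent of $\mathcal H_{s-1}$. In particular, $\epsilon'$ is independent of $M$.

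We will build a convoy plan for the noise $\epsilon'$.

Let $p_s=\mathbb P(\epsilon_s\ne\epsilon'_s\mid\mathcal H_{s-1})$. This is the total variation distance between the two coupled laws. By Pinsker's inequality, $2p_s^2$ is at most their relative entropy. By the chain rule, the expected relative entropies sum to the mutual information of $M$ and $\epsilon$, which is at most $H(M)$. So (6) gives

$$\operatorname{avg}\mathbb Ep_s^2\le\frac{C\theta^4}{\log(2\ell)},\qquad\operatorname{avg}\mathbb Ep_s\le C\theta^2. \tag{7}$$

Put $X'=\mathbb E[X\mid\epsilon']$. For $x\in\{0,\ell\}$, we have $g\le X(x,y)\le g+R$ with $g$ a function of $M$. Since $M$ is independent of $\epsilon'$, both $X'(x,y)$ and $\mathbb EX(x,y)=0$ lie in $[\mathbb Eg,\mathbb Eg+R]$. Hence, almost surely,

$$|X'(0,y)|\le R,\qquad|X'(\ell,y)|\le R. \tag{8}$$

*Step 4: The accumulated mismatch.* Let $\Delta=(1-\theta)(\epsilon'-\epsilon)$, and define

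$$W(0,y)=0,\qquad W(x,y)=(W(x-1,y)+\Delta(x,y)-2\beta)^+ .$$

We claim that

$$\operatorname{avg}\mathbb EW\le C\theta. \tag{9}$$

The variable $W(x,y)$ is the largest sum of $\Delta-2\beta$ over a final segment of $1,\dots,x$. Put $B=\lceil2\sigma^2\beta^{-2}\log(2\ell)\rceil$. We treat long and short segments separately.

For segments longer than $B$, write

$$\Delta-2\beta=\big((1-\theta)\epsilon'-\beta\big)+\big(-(1-\theta)\epsilon-\beta\big). \tag{10}$$

Each of $\epsilon$ and $\epsilon'$ is by itself a sequence of independent mean-zero variables. By Lemma A.1, these segments contribute at most $\sigma^2/(\beta\ell)\le C\theta$ to $\mathbb EW$.

For segments of length at most $B$, write $\Delta_s=a_s+D_s$ with $a_s=\mathbb E[\Delta_s\mid\mathcal H_{s-1}]$. Then $|a_s|\le2\sigma p_s$ and $\mathbb ED_s^2\le4\sigma^2\mathbb Ep_s$. We split the summand as $(a_s-\beta)+(D_s-\beta)$.

Since $a-\beta\le a^2/(4\beta)$, the first terms contribute, on average over the sites, at most

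$$\frac B{4\beta}\operatorname{avg}\mathbb Ea_s^2\le C\,\frac{\log(2\ell)}{\theta^3}\cdot\frac{\theta^4}{\log(2\ell)}=C\theta .$$

The second terms contribute at most $U(x,y)$, where $U(0,y)=0$ and $U(x,y)=(U(x-1,y)+D(x,y)-\beta)^+$. The $D_s$ are martingale differences. Suppressing $y$, we get

$$\mathbb EU(x)^2\le\mathbb EU(x-1)^2-2\beta\,\mathbb EU(x-1)+\mathbb ED(x)^2+\beta^2 .$$

Sum over $x$ and use $2\beta U(\ell)\le U(\ell)^2+\beta^2$. Together with (7), this gives

$$\operatorname{avg}\mathbb EU\le\frac{\operatorname{avg}\mathbb ED^2+2\beta^2}{2\beta}\le C\theta .$$

This proves (9).

*Step 5: The convoy plan.* Let $Q'$ be the reflected walk of Appendix A, built from $\epsilon'$. For $y\ge1$, put

$$\hat\lambda=(1-\theta)\lambda+\theta\underline\lambda_y,\qquad\hat X=(1-\theta)X+\theta(Q'-\gamma x)+W+R,$$

and let $\hat X(x,0)=0$. By (3) and the recursions for $Q'$ and $W$,

$$\begin{aligned}q+\hat X(x,y)-\hat X(x-1,y)&\ge(1-\theta)(\lambda+\epsilon)+\theta(q+\epsilon'-2\gamma)+\Delta-\theta\gamma\\&=(1-\theta)\lambda+\theta(q-3\gamma)+\epsilon'\ \ge\ \hat\lambda+\epsilon' .\end{aligned}$$

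Let $(\lambda^*,X^*)=\mathbb E[(\hat\lambda,\hat X)\mid\epsilon']$. It satisfies (3) for $\epsilon'$. It is nonanticipative by the second property in Step 3.

By (8), $X^*(0,y)\ge0$. Replacing $X^*(0,y)$ by $0$ only relaxes (3) and does not change $\Gamma$, so we make this replacement.

Demands are nonnegative, so the increments of $X'$ in $x$ are at least $-q$. With (8), this gives $|X'|\le R+q\ell$. Also $0\le Q'\le\sigma\ell$ and $0\le W\le2\sigma\ell$. Hence $|X^*|\le A\ell$, and we have a convoy plan.

*Step 6: Its cost.* Let $I(x,y)=m_y+X(x,y-1)-X(x,y)$ be the inventory in the plan of Step 1. For $y\ge2$, the inventory under $\hat X$ equals

$$(1-\theta)I(x,y)+\theta\big(m_y+Q'(x,y-1)-Q'(x,y)\big)+W(x,y-1)-W(x,y).$$

The same formula holds in row 1, with $Q'(x,0)=W(x,0)=0$, up to an extra term of size at most $\gamma\ell$. The functions $G_i$ are nonnegative, convex and Lipschitz, and the $f_i$ are bounded and convex. Jensen's inequality, (5) and (9) therefore give

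$$\Gamma^*\le\Gamma+C\theta+C\operatorname{avg}\mathbb EW+C\ell/K\le V_L(\rho)+C\theta .$$

For the penalty, (8) and $\theta\gamma\ell=4R$ imply

$$X^*(\ell,y)\le\mathbb E[\theta Q'(\ell,y)+W(\ell,y)\mid\epsilon']-2R .$$

By (10), $\theta Q'+W$ is bounded by a sum of three suprema of the type in Lemma A.1, each with drift $\beta$. Apply that lemma with $a=(2R-1)/3$:

$$P^*\le C\ell^2\theta^{-1}\exp(-\theta^2\ell/C)\le C\theta .$$

The last step holds because $\theta^2\ell=\ell^{1/5}\log^{4/5}(2\ell)$. Thus $v_\ell(q,m)\le\Gamma^*+P^*\le V_L(\rho)+C\theta$. ∎

**Proof of Theorem 1.** For $L\ge L_0$, use the schedule of Lemma 2. Every convoy size $k\in[\ell/3,\ell]$ satisfies $\delta_k\le C\delta_\ell$. Proposition 2 gives $\bar v\le V_L(\rho)+C\delta_\ell$, and Lemma 1 gives $|\bar v|\le C$. Proposition 1 completes this case, since $1/\ell\le C\delta_\ell$.

For $L<L_0$, use $q=\rho$ and $m=0$. The gap is bounded by a constant, and $\delta_\ell$ is bounded away from zero for $\ell<L_0$. ∎

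**Proof of Theorem 2.** Let $|m_1|,|m_2|\le C_0$. By Lemma 1, $v_\ell(\cdot,m)$ is convex and uniformly bounded on $[\rho_0+3\gamma,\bar\rho+2\gamma]$. It is therefore $C$-Lipschitz on $[\rho_0+4\gamma,\bar\rho+\gamma]$. For $L\ge L_0$, the schedule with inventory levels $m$ has $|q-\rho|\le C_0/L\le\gamma$. Hence

$$|v_\ell(q,m)-v_\ell(\rho,m)|\le C/L .$$

Proposition 2 now gives

$$v_\ell(\rho)\le V_L(\rho)+C\delta_\ell\qquad(L\ge\max\{\ell,L_0\}). \tag{11}$$

For fixed $\ell$ and large $L$, fewer than $\ell$ convoys have a size other than $\ell$. Proposition 1 and (11) thus yield

$$\limsup_{L\to\infty}V_L(\rho)\le v_\ell(\rho)+C/\ell\le\liminf_{L\to\infty}V_L(\rho)+C\delta_\ell .$$

Letting $\ell\to\infty$ shows that the limit exists. The same display gives $|v_\ell(\rho)-V_\infty(\rho)|\le C\delta_\ell$.

For $\ell=L\ge L_0$, there are two convoys of size $L$. Proposition 1 and (11) give $|V_L(\rho)-v_L(\rho)|\le C\delta_L$, and the triangle inequality finishes this case. The case $L<L_0$ follows from boundedness. ∎

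**Proof of Theorem 3.** The inventory position $x_t$ of port 1 obeys $x_{t+1}=x_t-z^1_t+z^2_t$. The approximate model charges $\hat G_1(x_t-z^1_t)+\hat G_2(N-x_t-z^2_t)$, where $\hat G_i$ is a translate of $G_i$. We use three results of Lu et al. (2020), for $2\le t\le T$.

- **(F1)** (Their Theorem 1.) The expected demands depend only on $x_t$. The function $\lambda^1_t$ is nondecreasing, $\lambda^2_t$ is nonincreasing, and both are 1-Lipschitz.
- **(F2)** (Their Theorem 2(i).) For $\omega>0$, the function $u=u^1_t$ satisfies
$$u(x,d^1,d^2)\le u(x,d^1,d^2+\omega)\le u(x+\omega,d^1,d^2)\le u(x,d^1-\omega,d^2)\le u(x,d^1,d^2)+\omega .$$
The same holds for $u^2_t$ with the ports interchanged.
- **(F3)** (Their Lemmas 1 and C.1.) The pair $(u^1_t,u^2_t)$ minimizes $c(u^1+u^2)+\hat G_1+\hat G_2-H_t(x_{t+1})$ for a concave function $H_t$. Moreover, $u^1_tu^2_t=0$.

*Step 1: Monotonicity.* Let $Y^i_t$ be the cumulative loads, normalized so that $x_{t+1}=Y^2_t-Y^1_t$. Put $D^i_t=Y^i_{t-1}+d^i_t$. By (F1), the vector $D_t$ is nondecreasing in $Y_{t-1}$ for given noise. Also,

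$$Y^1_t=D^1_t+u^1_t\big(Y^2_{t-1}-Y^1_{t-1},\ D^1_t-Y^1_{t-1},\ D^2_t-Y^2_{t-1}\big).$$

The four inequalities in (F2) say, in order, that this is nondecreasing in $D^2_t$, $Y^2_{t-1}$, $Y^1_{t-1}$ and $D^1_t$. The same holds for $Y^2_t$.

These maps commute with adding a common constant, so they are nonexpansive in the maximum norm. In particular, changing the noises of two periods changes every later $Y^i_t$ by at most $4\sigma$.

*Step 2: Empties do not always alternate in direction.* Let $p=\min_i(c-h_i)/(c+b_j)>0$. We claim that if $u^i_s>0$, then $u^j_{s+1}=0$ with conditional probability at least $p$.

Take $i=1$. Reduce $u^1_s$ by a small $\eta>0$ and keep the prices unchanged. In the approximate model, the cost of period $s$ changes by at most $(h_1-c)\eta$. In period $s+1$ there are two cases.

- If $u^2_{s+1}\ge\eta$, reduce it by $\eta$. The cost changes by at most $(h_1-c)\eta<0$.
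- Otherwise, raise $u^1_{s+1}$ by $\eta$. The cost changes by at most $(c+b_2)\eta$.

In both cases $x_{s+2}$ is restored. Optimality therefore forces the second case to have conditional probability at least $p$. Letting $\eta\downarrow0$ proves the claim.

*Step 3: Noise has a lasting effect.* Since the noises are continuous, we can choose thresholds $a_i$ and a number $\eta>0$ with

$$\mathbb P(\epsilon^i_t>a_i)=p/8,\qquad\mathbb P(\epsilon^i_t\ge a_i+\eta)>0 .$$

Fix the history before period $s$, and consider the outcomes of periods $s$ and $s+1$.

Call an outcome *low* if all four noises are at most their thresholds and $u^1_su^2_{s+1}=u^2_su^1_{s+1}=0$. By Step 2, this has probability at least $p/2$. Call an outcome *high* if all four noises exceed their thresholds by at least $\eta$. By independence, this has a fixed positive probability.

Compare a low outcome with a high one, marked by primes. We claim that

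$$Y'^{\,i}_{s+1}\ge Y^i_{s+1}+\eta\qquad(i=1,2). \tag{12}$$

By Step 1, $D'^{\,i}_t\ge D^i_t+\eta$ for $t=s,s+1$. So $Y'^{\,i}_t\ge Y^i_t+\eta$ whenever $u^i_t=0$ in the low outcome.

It remains to treat, say, $u^1_{s+1}>0$. Then $u^2_s=u^2_{s+1}=0$, so both $Y^2_s$ and $Y^2_{s+1}$ rise by at least $\eta$ in the high outcome. By (F3) and the tie-breaking rule, $Y^1_{s+1}$ is the smallest minimizer over $w\ge D^1_{s+1}$ of the convex function

$$\varphi(w)=cw+\hat G_1(Y^2_s-w)-H_{s+1}(Y^2_{s+1}-w).$$

Since $Y^1_{s+1}>D^1_{s+1}$, this function is strictly decreasing up to $Y^1_{s+1}$. By convexity of its last two terms, its counterpart in the high outcome is strictly decreasing up to $Y^1_{s+1}+\eta$. This proves (12).

*Step 4: The total at sea fluctuates.* Fix $L<t\le T$ and condition on the history through period $t-L$. Let $F=Y^1_t+Y^2_t$. Reveal the remaining $L$ periods in consecutive pairs, with one period left over if $L$ is odd.

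By Step 1, the increments of the Doob martingale of $F$ are bounded by $8\sigma$. By (12) and Step 1, its value after any high outcome of a pair exceeds its value after any low outcome by at least $2\eta$. So each pair contributes a conditional variance of at least

$$4\eta^2\,\mathbb P(\text{low})\,\mathbb P(\text{high}),$$

which is bounded below by a positive constant.

The centered variable $F_0=F-\mathbb EF$ therefore has second moment at least a constant times $L$. By Azuma's inequality, its fourth moment is at most a constant times $L^2$. Hölder's inequality gives

$$\mathbb E|F_0|\ge(\mathbb EF_0^2)^{3/2}(\mathbb EF_0^4)^{-1/2}\ge\kappa'\sqrt L$$

for some $\kappa'>0$. By (1), $I^1_t+I^2_t=w-F$, where $w$ is known in period $t-L$. Finally, $\mathbb E|w-F|\ge\mathbb E|F_0|/2$ and $G_i(I)\ge\min(h_i,b_i)|I|$. ∎

**Proof of Proposition 3.** Put $\sigma=1/18$. The expected cost of period $t$ is

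$$-8+\sum_i\mathbb E\big[(\lambda^i_t-2)^2+2u^i_t+|I^i_t|\big].$$

Under a blind policy and for $t>L$, we can write

$$I^i_t=Z+\epsilon^j_{t-L}-\epsilon^i_t+u^j_{t-L}-u^i_t,$$

where $Z$ is independent of the pair $(\epsilon^j_{t-L},\epsilon^i_t)$. The difference of these two noises is symmetric, with mean absolute value $2\sigma/3$. Hence

$$\mathbb E\big[|I^i_t|+u^j_{t-L}+u^i_t\big]\ge2\sigma/3 .$$

Summing over ports and periods shows that the average cost is at least $-8+4\sigma/3$.

Now start on the schedule $q=2$, $m=0$, with all deviations equal to zero. Load no empties and set

$$\lambda^i_t=2+\tfrac12X^j_{t-L}-X^i_{t-1}.$$

This policy has look-ahead 1, and $X^i_t=\frac12X^j_{t-L}+\epsilon^i_t$. By induction, $|X^i_t|\le2\sigma$ and $\mathbb E(X^i_t)^2\le4\sigma^2/9$. So the prices are feasible, and $\mathbb E(\lambda^i_t-2)^2\le\sigma^2$.

Moreover, $I^i_t=\frac12X^j_{t-L}-\epsilon^i_t$. For $|a|\le\sigma$, we have $\mathbb E|a-\epsilon^i_t|=(\sigma^2+a^2)/(2\sigma)$. Thus $\mathbb E|I^i_t|\le5\sigma/9$, and

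$$V_L(2)\le-8+2\sigma^2+10\sigma/9 .$$

The difference between the two bounds is $2\sigma/9-2\sigma^2=1/162$. ∎

**Proof of Proposition 4.** We may assume $V_L(\rho)<\infty$. In the process of Lemma 2, let $a=\mathbb E|I^1_t|+\mathbb E|I^2_t|$. Up to an additive constant, $V_L(\rho)$ is at least a positive multiple of $q+a$. Also $|q-\rho|\le a/(2L)$, which gives the lower bound in terms of $\rho$.

Choose $i$ with $\underline\lambda_i=\rho_0$, and let $k\le L$. By (1),

$$\sum_{t=1}^k(z^i_{t-2L}-z^i_t)=(I^i_k+I^j_{k-L})-(I^i_0+I^j_{-L}),$$

and the right side has mean absolute value at most $2a$. Each $z^i_t-\rho_0-\epsilon^i_t$ is nonnegative, with mean at most $(\rho-\rho_0)^++a/(2L)$. Since the noise is nondegenerate, there is $\kappa'>0$ with

$$\kappa'\sqrt k\le\mathbb E\Big|\sum_{t=1}^k(\epsilon^i_{t-2L}-\epsilon^i_t)\Big|\le3a+2k(\rho-\rho_0)^+ .$$

Take the largest integer $k\in[0,L]$ with $4\sqrt k\,(\rho-\rho_0)^+\le\kappa'$. Then $a\ge\kappa'\sqrt k/6$, which proves the remaining bound. ∎
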